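\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Jv}{J^{\mathrm{vb}}}
\newcommand{\Je}{J^{\mathrm{et}}}

\allowdisplaybreaks

\begin{document}
\title{The Price of Variance Based Sensor Scheduling over a Collision Channel with Packet Drops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies remote estimation of a linear Gaussian process by $M$ sensors that share a collision channel with independent packet drops. A packet carries the measurement history of its sender, and the estimator cannot tell silence, drops and collisions apart. The cost is estimation error plus transmission energy. We compare variance based schedules, which ignore the measured values, with arbitrary decentralized event triggers, and determine the worst-case ratio of their optimal costs over systems of all dimensions. For a temporally white process the ratio is $\Theta(M^{2/3})$, whereas triggers that avoid collisions gain at most a constant factor. For general processes over a horizon $K$, the logarithm of the ratio is $\Theta(K\ln(2+M/K))$, uniformly in $M\geq2$ and $K\geq1$. For fixed $M\geq2$, the ratio grows exponentially in $K$ with base exactly $4$ when the links may be unequal, but at most polynomially when they are lossless. For the average cost over an infinite horizon, the ratio is unbounded already for five sensors with lossless links, unequal energy costs and a stable process. The upper bounds for general processes are obtained by running the triggers on fictitious data. The lower bounds use deliberate collisions, in particular a hat guessing strategy under which the lone transmitter has unusually small measurement noise, although it cannot observe that noise.
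\end{abstract}

\section{Introduction}
Sensors that share a wireless channel can be coordinated in two ways. In variance based scheduling, the remote estimator selects a sensor using its error covariance. The filter stays linear and collisions never occur. In event triggering, each sensor decides from its own data. This uses more information, but packets may collide and the optimal estimator is nonlinear. The first design is much easier to optimize, so one would like to know how much it can lose against the second.

\emph{Related Work}: Variance based triggering was studied in \cite{Trimpe}. Leong, Dey and Quevedo \cite{Leong} derived structural properties of optimal variance based schedules for several sensors that observe one process over a collision channel with packet drops. They also compared these schedules numerically with a data driven trigger, which they restricted to round-robin access in order to prevent collisions. Neither design was uniformly better. Their comparison leaves open what an unrestricted trigger can achieve.

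For one sensor, event triggering reduces the error of a scalar integrator by a factor of three at a given sampling rate \cite{Astrom}. A trigger within a factor of six of optimal was given in \cite{Cogill}, and jointly optimal triggers and estimators are known for several classes of sources \cite{Lipsa,Nayyar,Chakravorty}. On a shared medium, collisions can cancel the benefit of event triggering \cite{Xia}. Threshold policies are optimal on the collision channel for two independent sources \cite{VasconcelosMartins}, and constant factor gains were obtained for many independent random walks in \cite{Chen}. Multi-sensor triggers that preserve Gaussianity were designed in \cite{Weerakkody}. A central scheduler that sees two Gaussian sources was compared with variance based selection in \cite{VasconcelosMitra}. We are not aware of earlier matching worst-case bounds for decentralized triggers with correlated sensors on a collision channel.

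Our constructions borrow from other areas. The hat guessing game is due to Ebert \cite{Ebert}, and versions with many colours were analyzed in \cite{Lenstra,Alon}. The recursion that removes a logarithmic factor from our strategy comes from work on covering codes and Tur\'an systems \cite{Lenz,Pikhurko}. We also use sparse parity check matrices \cite{Gallager}, modulo reduction of Gaussian sources \cite{Krithivasan}, and the idea that a secret can be recovered from short messages about many of its shares \cite{Huang}. That collisions can carry information was noted in, e.g., \cite{Dogu,VasconcelosMartins}.

\emph{Summary of Contributions}: We use the channel and the cost of \cite{Leong}. Packets carry measurement histories, and the estimator learns nothing about the cause of an empty slot. We study the largest ratio between the optimal variance based and event triggered costs, where the state dimension is unrestricted.
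\begin{itemize}
\item For temporally white processes the ratio is $\Theta(M^{2/3})$. Against collision-free triggers it is bounded by a constant. Thus a rule that forbids collisions can cost a polynomial factor.
\item For general processes over a horizon $K$, the ratio is $(2+M/K)^{\Theta(K)}$ for all $M\geq2$ and $K\geq1$. When $M/K$ exceeds a constant, the lower bound needs neither packet drops, energy costs nor feedback.
\item For fixed $M\geq2$, the $K$th root of the ratio tends to $4$. This exponential growth is caused by packet drops: with lossless links the ratio is at most polynomial in $K$.
\item For the infinite horizon average cost, no bound in terms of $M$ exists when $M\geq5$, even for stable processes and lossless links. The example uses unequal energy costs.
\end{itemize}
All the lower bounds also hold when sensors send current measurements or local estimates, as they do in \cite{Leong}.

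Section \ref{model_sec} describes the model, and Section \ref{opt_sec} defines the optimization problems. The bounds are proved in Section \ref{bounds_sec}. Other packet formats are treated in Section \ref{format_sec}. Two combinatorial lemmas are proved in the Appendix.

\section{System Model and Remote Estimation Schemes}
\label{model_sec}
The process and the measurements are
\begin{equation*}
x_{k+1}=Ax_k+w_k,\qquad y_{m,k}=C_mx_k+v_{m,k},
\end{equation*}
for $k\geq1$ and $m=1,\dots,M$. The vectors $x_1$, $w_k$ and $v_{m,k}$ are independent, zero mean and Gaussian. The noises have covariances $Q$ and $R_m$. Singular covariances are allowed, see Remark \ref{noise_remark}.

Let $\nu_{m,k}=1$ if sensor $m$ transmits at time $k$, and $\nu_{m,k}=0$ otherwise. If $m$ is the only transmitter, its packet arrives with probability $\lambda_m\in[0,1]$, independently of the past and of the process and measurement noises. In all other cases nothing arrives. The links are \emph{lossless} if every $\lambda_m=1$. The \emph{outcome} at time $k$ is $o_k=m$ if a packet arrives from sensor $m$, and $o_k=0$ otherwise.

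A packet from sensor $m$ contains $m$ and $y_{m,1},\dots,y_{m,k}$. With this convention, a trigger cannot gain merely by making up for a restrictive packet format. Let $\mathcal{I}_k$ consist of the outcomes and the received packets up to time $k$.

\subsection{Event Triggered Schemes}
In an \emph{event triggered scheme}, $\nu_{m,k}$ is a measurable function of $y_{m,1},\dots,y_{m,k}$ and $\mathcal{I}_{k-1}$, and the estimate $\hat{x}_k$ is a measurable function of $\mathcal{I}_k$. All these functions may also depend on an independent random seed. The scheme is \emph{collision-free} if, almost surely, no two sensors ever transmit together.

The upper bounds below allow this full feedback of $\mathcal{I}_{k-1}$. The constructions use no feedback, except in Section \ref{infinite_sec}, where the outcomes are broadcast.

\subsection{Variance Based Schedules}
A \emph{variance based schedule} selects at most one sensor at time $k$, as a function of $o_1,\dots,o_{k-1}$. For a string $o=(o_1,\dots,o_k)$, let $s_m(o)$ be the last $j$ with $o_j=m$, or $0$ if there is none. Define
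\begin{equation}
\label{cut}
\begin{split}
\mathcal{Y}_o&\triangleq\sigma\big(y_{m,j}:1\leq m\leq M,\ j\leq s_m(o)\big),\\
c(o)&\triangleq\mathrm{tr}\,\mathrm{Cov}(x_k\,|\,\mathcal{Y}_o).
\end{split}
\end{equation}
Under such a schedule the outcomes are independent of the process and the measurements. The optimal estimator is therefore linear, and its mean square error given $o$ is the deterministic number $c(o)$. Since the outcomes determine the error covariance, this class contains the policies of \cite{Leong}.

\section{Optimization of Transmission Scheduling}
\label{opt_sec}
Each transmission of sensor $m$ costs $E_m\geq0$. The finite and infinite horizon costs are
\begin{equation*}
\begin{split}
J_K&=\sum_{k=1}^K\E\Big[\|x_k-\hat{x}_k\|^2+\sum_{m=1}^M E_m\nu_{m,k}\Big],\\
J_\infty&=\limsup_{K\to\infty}J_K/K .
\end{split}
\end{equation*}
The convex combination used in \cite{Leong} takes this form after rescaling. For $K\leq\infty$, let $\Jv_K$ and $\Je_K$ be the infima over variance based schedules and event triggered schemes respectively. Clearly $\Je_K\leq\Jv_K$.

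For finite $K$, let $G(M,K)$ be the smallest constant such that
$$\Jv_K\leq G(M,K)\,\Je_K$$
for every system with $M$ sensors, whatever its dimensions, reception probabilities and energy costs. Let $G_0(M,K)$ be the corresponding constant for lossless links. Both are nondecreasing in $M$, since one can add sensors that observe nothing.

\section{Bounds on the Price of Variance Based Scheduling}
\label{bounds_sec}
We treat white processes first, and then general processes over finite and infinite horizons. Numerical constants are not optimized.

\emph{Preliminaries}: The first lemma limits what can be learned from an event that is not too unlikely.

\begin{lemma}
\label{cubic_lemma}
Let $(x,z)$ be jointly Gaussian and $V=\mathrm{tr}\,\mathrm{Cov}(x|z)$. Let $\mathcal{T}$ be an event and $\rho=\PP(\mathcal{T}|z)$. For every function $\hat{x}$ of $z$,
$$\E\big[\|x-\hat{x}\|^2\one_{\mathcal{T}}\big]\geq\tfrac12V\,\E[\rho^3].$$
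\end{lemma}
\begin{proof}
Condition on $z$. A coordinate $x_i$ with conditional variance $\sigma_i^2>0$ has density at most $(2\pi\sigma_i^2)^{-1/2}$. Hence the $u$-quantile of $|x_i-\hat{x}_i|$ is at least $u\sigma_i\sqrt{\pi/2}$. The integral of $(x_i-\hat{x}_i)^2$ over an event of probability $\rho$ is thus at least $\int_0^\rho\frac{\pi}{2}\sigma_i^2u^2du\geq\sigma_i^2\rho^3/2$. Sum over $i$ and average over $z$.
\end{proof}

\begin{lemma}
\label{kernel_lemma}
Let $\zeta$ be a standard Gaussian vector with first coordinate $X$. If $B$ is a matrix and $v$ is a vector with $Bv=0$ and $v_1=1$, then $\mathrm{Var}(X|B\zeta)\geq\|v\|^{-2}$.
\end{lemma}
\begin{proof}
The variable $v^T\zeta$ is independent of $B\zeta$, so its covariance with $X-\E[X|B\zeta]$ is $1$. Apply the Cauchy--Schwarz inequality.
\end{proof}

The next lemma is a hat guessing strategy adapted to the collision channel. The use of successively smaller blocks follows \cite{Lenz,Pikhurko}.

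\begin{lemma}
\label{hat_lemma}
Suppose that each of $g$ sensors is marked independently with probability $\theta>0$, and that each sensor sees every mark except its own. There is a deterministic transmission rule such that, with probability at least $1-17/(\theta g)$, exactly one sensor transmits and that sensor is marked.
\end{lemma}
\begin{proof}
Put $g_i=\lfloor g2^{-i}\rfloor$, and let $L$ be the number of indices $i\geq1$ with $\theta g_i\geq2$. Choose disjoint blocks of $g_1,\dots,g_L$ sensors. Form a random family $\mathcal{F}_i$ by including each subset of block $i$ independently with probability $q_i=2/(\theta g_i)$.

For a set $Z$ of sensors, let $Z_i$ be its intersection with block $i$. Say that block $i$ \emph{resolves} $Z$ if $Z_i\setminus\{m\}\in\mathcal{F}_i$ for some $m\in Z_i$. The \emph{leader} of $Z$ is the smallest such $m$ in the first resolving block. If no block resolves $Z$, there is no leader.

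Now let $Z$ be the set of marked sensors. Sensor $m$ transmits if and only if it is the leader of $Z\cup\{m\}$. This does not depend on its own mark. A marked sensor transmits exactly when it is the leader of $Z$. An unmarked sensor in block $i$ can transmit only if $Z_i\in\mathcal{F}_i$ and no earlier block resolves $Z$.

Average over both the marks and the families. The blocks are independent, and block $i$ fails to resolve $Z$ with probability
$$\E\big[(1-q_i)^{|Z_i|}\big]=(1-\theta q_i)^{g_i}\leq e^{-2}.$$
So the probability that there is no leader, or that an unmarked sensor transmits, is at most
$$e^{-2L}+\sum_{i=1}^Le^{-2(i-1)}q_i .$$
Since $q_i\leq2^{i+2}/(\theta g)$, the sum is at most $11/(\theta g)$. Since $\theta g_{L+1}<2$, we have $g2^{-L-1}<3/\theta$, and so $e^{-2L}\leq2^{-L}<6/(\theta g)$. Some fixed choice of the families does at least as well as the average.
\end{proof}

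\subsection{White Processes}

\begin{theorem}
\label{white_theorem}
Let $A=0$ and $1\leq K\leq\infty$.
\\(i) For all reception probabilities and energy costs,
$$\Jv_K\leq384\,M^{2/3}\Je_K .$$
(ii) Every collision-free scheme has cost at least $\Jv_K/384$.
\\(iii) For every $M$, there is such a system, of dimension $M+1$ and with lossless links and zero energy costs, for which
$$\Jv_K\geq\frac{M^{2/3}}{200}\,\Je_K>0.$$
\end{theorem}

\begin{proof}
(i) Condition on the seed and on the entire past, which are independent of the current state and measurements. It then suffices to treat a single slot with deterministic triggers, and we omit the time index. Put $V=\mathrm{tr}\,\mathrm{Cov}(x)$ and $V_m=\mathrm{tr}\,\mathrm{Cov}(x|y_m)$. The best variance based cost for the slot is
$$J=\min\Big\{V,\ \min_m\big[\lambda_mV_m+(1-\lambda_m)V+E_m\big]\Big\}.$$
We may assume that $J>0$. Partition the sensors into three classes, such that $E_m\geq J/3$ in class 1, $(1-\lambda_m)V\geq J/3$ in class 2, and $\lambda_mV_m\geq J/3$ in class 3.

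Let $\Phi$ be the cost of the event triggered scheme. Let $\mathcal{B}_m$ be the event that $m$ transmits, and $\mathcal{S}_m$ the event that it transmits alone. When nothing arrives, the estimate is a constant $\hat{x}^0$. At least one of the following four events has probability at least $1/4$.

\emph{There is no lone transmitter.} Lemma \ref{cubic_lemma}, with $z$ constant, gives $\Phi\geq V/128\geq J/128$.

\emph{There is a lone transmitter, of class 1.} The energy cost gives $\Phi\geq J/12$.

\emph{There is a lone transmitter, of class 2.} Call this event $\mathcal{T}$. Counting only the error after a drop,
$$\Phi\geq\frac{J}{3V}\E\big[\|x-\hat{x}^0\|^2\one_{\mathcal{T}}\big]\geq\frac{J}{384}.$$

\emph{There is a lone transmitter, of class 3.} In this paragraph $m$ ranges over class 3. Let $p=\max_m\PP(\mathcal{B}_m)$ and $\rho_m=\PP(\mathcal{S}_m|y_m)$. Note that $\rho_m$ vanishes outside $\mathcal{B}_m$. Apply Lemma \ref{cubic_lemma} to the successful receptions, and then H\"older's inequality:
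\begin{equation}
\label{white_first}
\begin{split}
\Phi&\geq\frac J6\sum_m\E[\rho_m^3]\\
&\geq\frac J6\,\frac{\big(\sum_m\E[\rho_m]\big)^3}{\big(\sum_m\PP(\mathcal{B}_m)\big)^2}\geq\frac{J}{384M^2p^2}.
\end{split}
\end{equation}
Next take $m$ with $\PP(\mathcal{B}_m)=p$. On $\mathcal{B}_m\setminus\mathcal{S}_m$ a collision occurs and the estimate is $\hat{x}^0$. Apply Lemma \ref{cubic_lemma} with $z=y_m$ to this event and to $\mathcal{S}_m$. As $V_m\geq\lambda_mV_m\geq J/3$,
\begin{equation}
\label{white_second}
\Phi\geq\frac J6\E\big[(\rho_m^3+(1-\rho_m)^3)\one_{\mathcal{B}_m}\big]\geq\frac{Jp}{24}.
\end{equation}
Multiplying (\ref{white_first}) by the square of (\ref{white_second}) gives $\Phi^3\geq J^3/(384^3M^2)$. This proves (i).

(ii) Without collisions, $\rho_m=\one_{\mathcal{B}_m}$. In the fourth case, the first line of (\ref{white_first}) then gives $\Phi\geq J/24$. The other cases are unchanged.

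(iii) At each time draw fresh independent standard Gaussians $X,N_1,\dots,N_M$. Let the state be $(X,\varepsilon N_1,\dots,\varepsilon N_M)$ with $\varepsilon>0$. Sensor $m$ observes
$$X+N_m\quad\text{and}\quad(N_i)_{i\neq m}.$$
Any single sensor leaves $X$ with conditional variance $1/2$. So every variance based schedule costs at least $1/2$ per slot.

Put $\delta=M^{-1/3}$, and mark sensor $m$ if $|N_m|\leq\delta$. This has probability $\theta$, where $0.68\delta\leq\theta\leq0.683$. Use the rule of Lemma \ref{hat_lemma}. Estimate $X$ by $X+N_m$ if a packet arrives from $m$, and by $0$ otherwise. Estimate the other coordinates by $0$.

When the rule succeeds, the squared error in $X$ is at most $\delta^2$. Given any configuration of marks, its mean is at most $1/(1-\theta)<3.2$. The cost per slot is therefore at most
$$\delta^2+\frac{3.2\cdot17}{0.68\,\delta M}+M\varepsilon^2=81M^{-2/3}+M\varepsilon^2 .$$
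Take $\varepsilon$ small. Positivity of $\Je_K$ follows from (i).
\end{proof}

\begin{remark}
In (iii), the lone transmitter does not know that its noise is small. The estimator infers this from the absence of a collision. Inequality (\ref{white_first}) shows that such an inference needs many transmission attempts on average, so these must be concentrated in rare, large collisions. Inequality (\ref{white_second}) is the cost of those collisions. The exponent $2/3$ balances the two.
\end{remark}

\subsection{Finite Horizon Costs}

We first bound the gain of event triggering for every linear system. There are $(M+1)^K$ strings of outcomes, but most of the information in their order can be recovered from the packets. The proof counts only the remainder.

\begin{theorem}
\label{upper_theorem}
For all $M,K\geq1$,
\begin{align}
G(M,K)&\leq64\cdot4^K\binom{K+2M}{K}^2,\label{upper_general}\\
G_0(M,K)&\leq16\,(K+1)^{2M^2+2}.\label{upper_lossless}
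\end{align}
\end{theorem}

\begin{proof}
After conditioning on the seed, we may fix a deterministic scheme. Let $\Phi$ be its cost, and let $y$ denote all measurements up to time $K$. We prove (\ref{upper_general}) first.

\emph{Step 1: Records.} Consider a string $o$ of length $k\in\{1,\dots,K\}$. Together, $y$ and $o$ specify the contents of the received packets, and hence every decision up to time $k$. Call $o$ \emph{feasible} for $y$ if, whenever $o_j\neq0$, sensor $o_j$ is the only transmitter at time $j$.

Let $n_m$ be the number of occurrences of $m$ in $o$. Let $d_m(y,o)$ be the number of times $j\leq k$ at which $o_j=0$ and $m$ transmits alone. A \emph{record} is a pair $\tau=(o,d)$, where $d\in\mathbb{Z}_{\geq0}^M$ and $\sum_m(n_m+d_m)\leq k$. Define
\begin{equation*}
\begin{split}
\mathcal{T}_\tau&\triangleq\{y:o\text{ is feasible for }y,\ d(y,o)=d\},\\
\omega_\tau&\triangleq\prod_{m=1}^M\lambda_m^{n_m}(1-\lambda_m)^{d_m},
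\end{split}
\end{equation*}
with $0^0=1$. Given the process and all measurements, the probability of $o$ is $\sum_d\omega_\tau\one_{\mathcal{T}_\tau}(y)$.

Put $\rho_\tau=\PP(\mathcal{T}_\tau|\mathcal{Y}_o)$, with $\mathcal{Y}_o$ as in (\ref{cut}). The estimate used after the outcomes $o$ is $\mathcal{Y}_o$-measurable. By Lemma \ref{cubic_lemma}, the total mean square error is at least
\begin{equation}
\label{record_bound}
\frac12\sum_\tau\omega_\tau c(o)\E[\rho_\tau^3]=\frac12\sum_\tau\omega_\tau c(o)\E[\rho_\tau^2\one_{\mathcal{T}_\tau}],
\end{equation}
where the sums run over records of all lengths.

\emph{Step 2: Counting.} Call sensor $m$ \emph{pending} at time $j$ if $s_m(o)\geq j$. Let $\mathcal{L}_\tau$ be the set of $y$ such that, whenever $o_j\neq0$, sensor $o_j$ transmits at time $j$ and no other pending sensor does. The decision of a pending sensor uses only measurements contained in the packets of $o$. Hence $\mathcal{L}_\tau\in\mathcal{Y}_o$. Also $\mathcal{T}_\tau\subseteq\mathcal{L}_\tau$, so $\rho_\tau=0$ almost surely outside $\mathcal{L}_\tau$.

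Fix $y$, the length $k$, the set $\{j:o_j\neq0\}$ and the counts $(n_m)$. We claim that at most one string $o$ with these parameters has $y\in\mathcal{L}_\tau$. Suppose that $o_1,\dots,o_{j-1}$ have been found. They determine the decisions at time $j$. The pending sensors are those $m$ that have so far occurred fewer than $n_m$ times. If $o_j\neq0$, it must be the unique pending transmitter. The claim follows by induction.

There are fewer than $2^{K+1}$ choices of the length and the set, and at most $\binom{K+2M}{K}$ choices of $(n,d)$. Thus, for every $y$,
\begin{equation}
\label{count}
\sum_\tau\one_{\mathcal{L}_\tau}(y)\leq\Gamma,\qquad\Gamma\triangleq2^{K+1}\binom{K+2M}{K}.
\end{equation}
Let $\mathcal{G}$ be the set of $y$ such that $\rho_\tau(y)\geq1/(2\Gamma)$ for every $\tau$ with $y\in\mathcal{T}_\tau$. Then
\begin{equation*}
\begin{split}
\PP(\mathcal{G}^c)&\leq\sum_\tau\E\big[\rho_\tau\one_{\{\rho_\tau<1/(2\Gamma)\}}\big]\\
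&\leq\frac1{2\Gamma}\sum_\tau\PP(\mathcal{L}_\tau)\leq\frac12 .
\end{split}
\end{equation*}

\emph{Step 3: Fictitious data.} Fix any value $y'$ of the measurements. Define a schedule that computes the decisions of the scheme from $y'$ and the actual past outcomes. It selects the transmitter if there is exactly one, and selects nobody otherwise. This schedule is variance based. Its outcomes have the same law as those of the scheme given $y=y'$. Consequently
$$\Jv_K\leq F(y')\triangleq\sum_\tau\omega_\tau c(o)\one_{\mathcal{T}_\tau}(y')+e(y'),$$
where $e(y')$ is the expected energy cost of the scheme given $y=y'$. From (\ref{record_bound}),
\begin{equation}
\label{replay}
\Phi\geq\frac{1}{8\Gamma^2}\E[F(y)\one_{\mathcal{G}}]\geq\frac{\Jv_K}{16\Gamma^2}.
\end{equation}
This proves (\ref{upper_general}).

\emph{Step 4: Lossless links.} For (\ref{upper_lossless}) we repeat the argument with different records, so that the schedule can also use the slots in which the scheme has a collision. The run of the scheme is now determined by $y$.

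Build a string $o$ as follows. At time $j$, order the sensors by their last occurrence in $o_1,\dots,o_{j-1}$, oldest first. Sensors that have not occurred come first, in order of index. Let $o_j$ be the first transmitter in this order, or $0$ if nobody transmits. Let $b_j=1$ if there is a collision, and $b_j=0$ otherwise. For a run of length $k$, let $\mathcal{A}$ be the set of times at which a sensor that is not pending transmits.

We have $|\mathcal{A}|\leq M(M-1)$. Indeed, suppose that $m$ transmits at a time $j>s_m(o)$. Then $o_j$ precedes $m$ in the order at time $j$, and follows it at all later times up to $k$. This can happen at most $M-1$ times for each $m$.

A record is now a triple $\tau=(o,b,\mathcal{A})$ that arises from some $y$. Let $\mathcal{T}_\tau$ be the set of such $y$, and put $\omega_\tau=1$. The scheme receives the packets with $o_j\neq0$ and $b_j=0$. Its estimate on $\mathcal{T}_\tau$ is therefore given by a $\mathcal{Y}_o$-measurable function, and (\ref{record_bound}) holds.

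Let $\mathcal{L}_\tau$ be the set of $y$ with the following properties at each $j\leq k$, where decisions are computed from the packets just described:
\begin{itemize}
\item $o_j$ is the first pending transmitter, or $0$ if there is none;
\item $b_j=1$ if and only if there are at least two pending transmitters or $j\in\mathcal{A}$.
\end{itemize}
Again $\mathcal{T}_\tau\subseteq\mathcal{L}_\tau\in\mathcal{Y}_o$. By the same induction as before, $y$, $k$, $(n_m)$ and $\mathcal{A}$ determine at most one $\tau$ with $y\in\mathcal{L}_\tau$. There are at most $K(K+1)^M(K+1)^{M(M-1)}$ choices of $(k,n,\mathcal{A})$. So the inequality in (\ref{count}) holds with $\Gamma=(K+1)^{M^2+1}$.

In Step 3, select the sensors listed in the string $o$ generated by $y'$. The scheme also pays for each of these transmissions, so $\Jv_K\leq F(y')$ still holds. Now (\ref{replay}) gives (\ref{upper_lossless}).
\end{proof}

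For the lower bounds it is convenient to use a \emph{static problem}. Here $\zeta$ is a standard Gaussian vector, sensor $m$ observes $B_m\zeta$ from the start, and energy is free. The first coordinate $X$ of $\zeta$ is to be estimated after $K$ slots.

\begin{lemma}
\label{static_lemma}
Suppose that in a static problem every variance based schedule has mean square error at least $v$, while some event triggered scheme has error at most $e>0$. For each $r<v/e$, there is a system with the same links and zero energy costs for which $\Jv_K\geq r\Je_K$.
\end{lemma}
\begin{proof}
Let $\zeta$ have dimension $n$, and put $\Lambda=\mathrm{diag}(1,\varepsilon,\dots,\varepsilon)$. Take $x_1=\Lambda\zeta$, $A=aI$ with $a>1$, $C_m=B_m\Lambda^{-1}$, $Q=0$ and $R_m=0$. Then $\Jv_K\geq a^{2K-2}v$. Use the given scheme for the first coordinate of $x_K$, and estimate everything else by zero. This gives
$$\Je_K\leq a^{2K-2}\big[e+n\varepsilon^2+Ka^{-2}(1+n\varepsilon^2)\big].$$
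Let $\varepsilon\to0$ and $a\to\infty$.
\end{proof}

Repeating the construction of Theorem \ref{white_theorem}(iii) for $K$ slots would not work, because any two of its sensors reveal $X$. We instead split $X$ into $K$ shares. Half of the shares, known exactly, will reveal almost nothing. Most of the shares, known only roughly modulo $1$, will determine $X$ to exponential accuracy. Write $\langle t\rangle$ for the distance from $t$ to the nearest integer.

\begin{lemma}
\label{matrix_lemma}
There is an absolute constant $D\geq1$ such that, for every $K\geq100$, some integer matrix $H$ with $K$ rows and at most $3K/4$ columns has the following properties. Each row has $\ell_1$ norm at most $D$, and every set of at most $K/2$ rows is linearly independent over $\mathbb{R}$.
\end{lemma}
\begin{proof}
See Appendix \ref{matrix_app}.
\end{proof}

\begin{lemma}
\label{separation_lemma}
Let $H$ be as in Lemma \ref{matrix_lemma}, let $0<\delta\leq(128D)^{-10}$, and put $\Delta=\delta^{K/80}$. There is an $h\in\mathbb{R}^K$ such that, for every real vector $u$ and every $t$ with $\Delta\leq|t|\leq2/\Delta$, the inequality
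$$\langle th_j+(Hu)_j\rangle\leq2\delta$$
holds for fewer than $0.9K$ indices $j$.
\end{lemma}
\begin{proof}
See Appendix \ref{separation_app}.
\end{proof}

\begin{theorem}
\label{lower_theorem}
(i) For $M\geq2$ and $K\geq1$,
$$G(M,K)\geq\max\{2,\ 4^K/60\}.$$
(ii) There is an absolute constant $C_0$ such that, for $M\geq C_0K$,
$$G_0(M,K)\geq(M/K)^{K/300}.$$
Both bounds are obtained with zero energy costs and without feedback.
\end{theorem}

\begin{proof}
(i) Consider a static problem in which sensor 1 observes nothing and has $\lambda_1=1$, while sensor 2 observes $X$ and has $\lambda_2=0$. Every variance based schedule has error $1$. Let sensor 1 always transmit. By colliding or staying silent, sensor 2 then conveys one bit per slot without error.

Sending the sign of $X$ gives error $1-2/\pi<1/2$. Alternatively, divide the range of $\arctan X$ into $2^K$ equal intervals. Send the index of the interval, and reconstruct $X$ at the point of its cell nearest to zero. The absolute error is at most $\pi2^{-K}(1+X^2)$, so the mean square error is at most $6\pi^24^{-K}<60\cdot4^{-K}$. Apply Lemma \ref{static_lemma}.

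(ii) If $K<100$ and $M\geq200^3$, Theorem \ref{white_theorem}(iii) gives $G_0(M,K)\geq M^{1/3}$, which suffices. Assume now that $K\geq100$. Put $g=\lfloor M/K\rfloor$ and $\delta=g^{-1/2}$. For $C_0$ large, Lemmas \ref{matrix_lemma} and \ref{separation_lemma} provide $H$, $\Delta$ and $h$.

\emph{The static problem.} Use $K$ groups of $g$ sensors, and let any remaining sensors observe nothing. The standard Gaussian vector $\zeta$ consists of $X$, a vector $\xi$, and variables $N_{j,i}$ for $j\leq K$ and $i\leq g$. For a large $\sigma$, define the shares
$$W_j=h_jX+\sigma(H\xi)_j .$$
Sensor $i$ of group $j$ observes
$$W_j+\sigma N_{j,i}\quad\text{and}\quad(N_{j,i'})_{i'\neq i}.$$

\emph{Variance based schedules.} Such a schedule hears at most $K$ sensors. Let $\mathcal{J}$ be the set of groups from which it hears at least two, so that $|\mathcal{J}|\leq K/2$. By Lemma \ref{matrix_lemma}, there is a $u$ with $h_j+(Hu)_j=0$ for all $j\in\mathcal{J}$.

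Increase $X$ by $1$ and $\xi$ by $u/\sigma$. In each group $j$ from which exactly one sensor $i$ is heard, decrease $N_{j,i}$ by $(h_j+(Hu)_j)/\sigma$. No received measurement changes. There are finitely many sets $\mathcal{J}$, so for large $\sigma$ this displacement has squared norm at most $2$ for every schedule. By Lemma \ref{kernel_lemma}, the error is at least $1/2$.

\emph{The event triggered scheme.} Mark sensor $i$ of group $j$ if $\langle\sigma N_{j,i}\rangle\leq\delta$. The probability of a mark tends to $2\delta$ as $\sigma\to\infty$, so we may assume that it is at least $\delta$. In slot $j$, group $j$ uses the rule of Lemma \ref{hat_lemma}, and all other sensors are silent. The groups fail independently of each other and of $X$, each with probability at most $17/(\delta g)=17\delta$. Thus the event $\mathcal{E}$ that more than $K/20$ groups fail satisfies
$$\PP(\mathcal{E})\leq2^K(17\delta)^{K/20}\leq3^K\Delta^4 .$$

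If a packet arrives in slot $j$, let $Y_j$ be the first component of its measurement. Call $t\in[-1/\Delta,1/\Delta]$ a \emph{candidate} if, for some $u$, there are at least $0.95K$ slots $j$ in which a packet arrives and
$$\langle th_j+(Hu)_j-Y_j\rangle\leq\delta .$$
Since $u$ matters only modulo $1$, the set of candidates is compact. Let $\hat{X}$ be the smallest candidate, or $0$ if there is none.

Suppose that $\mathcal{E}$ does not occur and that $|X|\leq1/\Delta$. Then $X$ is a candidate, with $u=\sigma\xi$. The sets of slots for $X$ and $\hat{X}$ have at least $0.9K$ elements in common. Lemma \ref{separation_lemma} gives $|\hat{X}-X|<\Delta$.

If $|X|>1/\Delta$, the squared error is at most $4X^2\leq4\Delta^2X^4$. On $\mathcal{E}$, its conditional mean is at most $2+2\Delta^{-2}\leq4\Delta^{-2}$. Altogether,
$$\E[(\hat{X}-X)^2]\leq(13+4\cdot3^K)\Delta^2\leq4^{K-1}g^{-K/80}.$$
For $g\geq4^{400}$, the ratio of the two errors is at least $2g^{K/100}>(M/K)^{K/200}$. Lemma \ref{static_lemma} completes the proof.
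\end{proof}

Combining the two theorems gives our main result.

\begin{corollary}
\label{main_corollary}
There are absolute constants $c_1,c_2>0$ such that, for all $M\geq2$ and $K\geq1$,
$$\Big(2+\frac MK\Big)^{c_1K}\leq G(M,K)\leq\Big(2+\frac MK\Big)^{c_2K}.$$
Moreover, $\lim_{K\to\infty}G(M,K)^{1/K}=4$ for every fixed $M\geq2$.
\end{corollary}
\begin{proof}
The upper bound follows from (\ref{upper_general}) and $\binom{K+2M}{K}\leq[e(1+2M/K)]^K$. For the lower bound, use Theorem \ref{lower_theorem}(ii) when $M\geq C_0K$, and Theorem \ref{lower_theorem}(i) otherwise. For fixed $M$ the binomial coefficient is a polynomial in $K$, so (\ref{upper_general}) and Theorem \ref{lower_theorem}(i) give the limit.
\end{proof}

\subsection{Infinite Horizon Costs}
\label{infinite_sec}
With unequal links, deliberate collisions can change whether the error is bounded at all.

\begin{example}
\label{stability_example}
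Consider a scalar system with $A=3/2$, $Q=\mathrm{Var}(x_1)=1$, $C_1=0$, $C_2=1$, $R_2=0$, $\lambda_1=1$ and $\lambda_2=1/2$. Under a variance based schedule, sensor 2 is unheard up to time $k$ with probability at least $2^{-k}$. The mean square error is thus at least $2^{-k}(9/4)^{k-1}$, and $\Jv_\infty=\infty$.

As in Theorem \ref{lower_theorem}(i), sensor 2 can convey one noiseless bit per slot. By \cite{Kostina}, one bit per step suffices to keep the second moment of $z_{k+1}=Az_k+w_k-u_k$ bounded when $1\leq A<2$ and the noise and initial state are Gaussian. Let sensor 2 run this coder on $z_k=x_k-\hat{x}_k$, where $\hat{x}_1=0$ and $\hat{x}_{k+1}=A\hat{x}_k+u_k$. Then $\Je_\infty<\infty$.
\end{example}

One might expect a bound depending only on $M$ once the process is stable and the links are lossless. This is also false.

\begin{theorem}
\label{infinite_theorem}
For every $r>0$, there is a system with five sensors, lossless links, nilpotent $A$ and energy costs $E_1=\dots=E_4=0<E_5$, such that $\Jv_\infty>r\Je_\infty$. Furthermore, $G_0(5,K)\geq\sqrt{K}/20$ for all sufficiently large $K$.
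\end{theorem}

\begin{proof}
Fix $\eta\in(0,1)$ and put
$$\ell=\lceil2\eta^{-1/2}\ln(1/\eta)\rceil,\quad L=2\ell+3,\quad T=\lceil L/\eta\rceil .$$
Let $\zeta_t=(X_t,N_{1,t},\dots,N_{4,t})$ be i.i.d. standard Gaussian vectors. At time $k$, the sensors observe the following:
\begin{itemize}
\item sensor $i\in\{1,2,3\}$ sees $N_{i,k}$, $N_{i,k+1}$ and $N_{i,k+2}$;
\item sensor 4 sees $N_{4,k}$ and $N_{4,k+1}$;
\item sensor 5 sees $X_k$, the sums $X_t+N_{4,t}$ for $k\leq t<k+L$, and the sums $X_t+N_{1,t}+N_{2,t}+N_{3,t}$ for $k\leq t<k+T$.
\end{itemize}
The state is $(\zeta_k,\dots,\zeta_{k+T-1})$, with every coordinate except $X_k$ multiplied by $\varepsilon>0$. Thus $A$ is a rescaled shift, and is nilpotent. Estimating the scaled coordinates by zero costs at most $5T\varepsilon^2$ per slot. We choose $\varepsilon$ last, and so consider only the error in $X_k$. Set $E_5=\eta$.

Let $a_m$ be the time since the last reception from sensor $m$, evaluated after slot $k$, with $a_m=\infty$ if there has been none. Call time $k$ \emph{covered} if one of the following holds:
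\begin{itemize}
\item[(a)] $a_5=0$;
\item[(b)] $a_5<L$ and $a_4\leq1$;
\item[(c)] $a_5<T$ and $a_1,a_2,a_3\leq2$.
\end{itemize}
At a covered time, the received packets determine $X_k$.

\emph{Variance based schedules.} At an uncovered time, each received sum that contains $X_k$ also contains a noise variable that has not been received separately. Increase $X_k$ by $1$, and decrease one such variable in each of these sums by $1$. There are at most two such sums, so Lemma \ref{kernel_lemma} gives an error of at least $1/3$.

All times before the first reception from sensor 5 are uncovered. Split the remaining times into intervals, each starting with a reception from sensor 5 and containing no other. An interval of length $n\leq L$ has energy cost $\eta\geq n/T$.

We claim that an interval of length $n>L$ contains an uncovered time with $a_5\leq L$. Otherwise (c) holds when $a_5=L$. Consider the first time in the interval at which (c) holds. The three most recent slots were then used by sensors 1, 2 and 3. One step earlier, we therefore had $a_4\geq2$ and $a_5\geq2$, and (c) failed. That time is uncovered, a contradiction.

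Times with $a_5\geq T$ are uncovered as well. So the interval costs at least $(1+\max\{n-T,0\})/3\geq n/(3T)$. It follows that
\begin{equation}
\label{five_lower}
\Jv_K\geq K/(3T)\quad\text{and}\quad\Jv_\infty\geq1/(3T).
\end{equation}

\emph{The event triggered scheme.} Work in periods of length $T$, each beginning with a transmission from sensor 5. Then perform up to $\ell$ trials of two slots each. In the first slot of a trial, sensor 4 transmits alone. In the second, at time $k$ say, sensor 4 transmits, and sensor 3 also transmits if $|N_{3,k+2}|>\sqrt{\eta}$.

Stop at the first trial without a collision, and call the time of its second slot $s$. If every trial has a collision, let sensor 4 transmit alone once more, and call that time $s$. From time $s+1$ to the end of the period, sensors 1, 2 and 3 transmit cyclically, in this order.

Within the period, all times up to $s+1$ are covered by (a) or (b), and all times from $s+3$ on are covered by (c). At time $s+2$, the estimator can compute $X_{s+2}+N_{3,s+2}$. After a trial without a collision it uses this estimate, whose squared error is at most $\eta$. Otherwise it uses $0$, with mean square error $1$. The latter case has probability at most $(1-0.68\sqrt{\eta})^\ell\leq\eta$. Including energy, a period costs at most $3\eta$.

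With (\ref{five_lower}) and $\varepsilon$ small, this gives $\Jv_\infty>\Je_\infty/(10\eta)$, which proves the first statement. For the second, take $\eta=K^{-1/2}$. Then $T=O(K^{3/4}\ln K)$, so $T\leq K$ for large $K$. The scheme costs at most $3\eta\lceil K/T\rceil\leq6\eta K/T$, apart from the term in $\varepsilon$. Compare this with (\ref{five_lower}).
\end{proof}

Together with (\ref{upper_lossless}), this shows that $G_0(M,K)$ lies between two positive powers of $K$ for each fixed $M\geq5$ and all large $K$.

\section{Transmitting Measurements or Local Estimates}
\label{format_sec}
Suppose now that a packet contains, besides the index $m$, only the current measurement $y_{m,k}$, or only the local Kalman estimate $\hat{x}^s_{m,k}=\E[x_k|y_{m,1},\dots,y_{m,k}]$. These are the two formats of \cite{Leong}. In both cases, let the variance based schedule use the optimal estimator for the packets it receives.

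\begin{corollary}
For either format, Theorems \ref{white_theorem}, \ref{lower_theorem} and \ref{infinite_theorem} remain valid. In addition, every system satisfies
$$\Jv_K\leq16(M+1)^{4K+2}\Je_K$$
for finite $K$.
\end{corollary}
\begin{proof}
Our constructions use only the current measurement from each packet. They have $R_m=0$, so this measurement also equals $C_m\hat{x}^s_{m,k}$. Shortening the packets cannot lower the variance based cost. Hence all the lower bounds carry over.

When $A=0$, either format attains the variance based cost $J$ in the proof of Theorem \ref{white_theorem}. Shortening the packets cannot help an event triggered scheme, so parts (i) and (ii) carry over too.

For the last statement, repeat Steps 1--3 of the proof of Theorem \ref{upper_theorem}. Let $\mathcal{Y}_o$ be generated by the received packets, which are jointly Gaussian with the state, and let $\mathcal{L}_\tau$ be the whole space. There are at most $(M+1)^{K+1}$ strings $o$ and at most $(M+1)^K$ vectors $d$. So (\ref{replay}) holds with $\Gamma=(M+1)^{2K+1}$.
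\end{proof}

In particular, the worst-case ratio is $M^{\Theta(K)}$ for both formats when $M\geq2$ and $K\leq\sqrt{M}$. The systems in Theorems \ref{white_theorem}(iii) and \ref{infinite_theorem} are stable, so they meet the detectability and stabilizability assumptions of \cite{Leong}.

\begin{remark}
\label{noise_remark}
When histories or measurements are sent, the lower bounds in Theorems \ref{white_theorem}, \ref{lower_theorem} and \ref{infinite_theorem} do not depend on having $R_m=0$. Fix one of the constructions and take $R_m=\varrho I$. This cannot lower the variance based cost. Almost surely, no quantity tested by a trigger lies on a decision boundary. So, as $\varrho\to0$, the decisions within a slot, horizon or period are eventually unchanged, and the inequalities used to bound the error persist. By domination, the bounds on the event triggered cost hold in the limit.
\end{remark}

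\section{Conclusion}
This paper has compared variance based scheduling with unrestricted decentralized event triggering on a collision channel with packet drops. When packets carry measurement histories, the worst-case cost ratio is $\Theta(M^{2/3})$ for white processes, and $(2+M/K)^{\Theta(K)}$ for general processes with $M\geq2$ sensors over a horizon $K$. Over an infinite horizon, the ratio is unbounded for five sensors even when the process is stable and the links are lossless. Each of these gains comes from triggers that collide on purpose.

These are worst-case results. The lossless constructions use states of growing dimension and strongly overlapping measurements, and the constants are large. Questions that remain open include the ratio for a fixed state dimension, the exact power of $M$ for a fixed horizon $K\geq2$, and the infinite horizon ratio when all sensors have the same link quality and energy cost.

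\appendices

\section{Proof of Lemma \ref{matrix_lemma}}
\label{matrix_app}
We use a random sparse matrix, in the manner of \cite{Gallager}. Fix a prime $p>4^{10}$, and then an integer $D_0$ with $4\sqrt{p}\,(6/7)^{D_0/100}\leq1/2$. Put $K_1=\lceil0.7K\rceil$. Form a $K\times K_1$ integer matrix $H_1$ in which each row is a sum of $D_0$ terms $\alpha\mathbf{e}_l$. Here $\mathbf{e}_l$ is a uniformly chosen unit coordinate vector and $\alpha$ is uniform on $\{0,\dots,p-1\}$. All choices are independent.

Work modulo $p$, and let $z\in\mathbb{F}_p^K$ have between $K/100$ and $K/2$ nonzero entries. Then $z^TH_1$ is a sum of at least $KD_0/100$ independent terms, each with a uniform position and a uniform coefficient. The probability that these terms occupy fewer than $0.6K$ positions is at most $2^K(6/7)^{KD_0/100}$. Given the positions, the occupied coordinates are independent and uniform. Hence
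$$\PP(z^TH_1=0)\leq p^{-0.6K}+2^K(6/7)^{KD_0/100}.$$
There are at most $2^Kp^{K/2}$ such vectors $z$. By the choice of $p$ and $D_0$, the probability that one of them lies in the left kernel is at most $2\cdot2^{-K}<1$. Fix an $H_1$ for which none does.

The left kernel vectors of weight below $K/100$ now form a subspace. Indeed, the sum of two of them has weight below $K/50$, and hence below $K/100$. Let $\mathcal{U}$ be the union of their supports. A uniform element of this subspace has expected weight $(1-1/p)|\mathcal{U}|$, so $|\mathcal{U}|\leq K/50$.

Obtain $H$ by appending to $H_1$ the unit column $\mathbf{e}_j$ for every $j\in\mathcal{U}$. Then $H$ has at most $0.72K+1\leq3K/4$ columns, and its rows have $\ell_1$ norm at most $D\triangleq D_0p+1$. Modulo $p$, it has no nonzero left kernel vector of weight at most $K/2$. A real dependence among at most $K/2$ rows would give an integer dependence with coprime coefficients, and so a nonzero dependence modulo $p$. Therefore no such dependence exists. \hfill$\square$

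\section{Proof of Lemma \ref{separation_lemma}}
\label{separation_app}
Choose $h_1,\dots,h_K$ independently and uniformly in $[0,1/\Delta]$. By symmetry, it suffices to treat $t\in[\Delta,2/\Delta]$. Since $H$ has integer entries, we may take the coordinates of $u$ in $[0,1)$.

Replace $t$ by a point of a grid in $[\Delta,2/\Delta]$ with spacing $\delta\Delta$, and $u$ by a point of a grid with spacing $\delta/D$. This changes each $th_j+(Hu)_j$ by at most $2\delta$. The number of grid pairs is at most
$$3\delta^{-1}\Delta^{-2}(2D/\delta)^{3K/4}.$$
If the conclusion fails, some grid pair has $\langle th_j+(Hu)_j\rangle\leq4\delta$ for at least $0.9K$ indices.

Fix a grid pair. The variable $th_j$ is uniform on an interval of length at least $1$, so its density modulo $1$ is at most $2$. The inequalities for different $j$ therefore hold independently, each with probability at most $16\delta$. A union bound over grid pairs and sets of indices shows that the conclusion fails with probability at most
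\begin{equation*}
\begin{split}
&3\delta^{-1-K/40}(2D/\delta)^{3K/4}\,2^K(16\delta)^{0.9K}\\
&\qquad\leq3(64D)^K\delta^{K/8-1}\leq3(64D\delta^{1/10})^K .
\end{split}
\end{equation*}
Since $\delta\leq(128D)^{-10}$, this is at most $3\cdot2^{-K}<1$. Hence a suitable $h$ exists. \hfill$\square$

\end{document}
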